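\documentclass[12pt,letterpaper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage{fullpage}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]

\title{A short analysis of the two-for-one swap heuristic\\
in a $k$-polymatroid, using only submodularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f$ be an integer polymatroid on $N$ whose elements have rank at most $k$.
A set of elements of positive rank is {\em independent} if its rank is the sum
of the ranks of its elements. The two-for-one swap heuristic enlarges an
independent set, for as long as it can, by adding one element or by trading one
element for two. C\u alinescu and Calinescu showed that its approximation ratio
is exactly $2/(k+1)$. Their proof represents the polymatroid by a matroid and
builds a conflict graph from the basis exchange theorem of Greene and Magnanti.

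We prove the same theorem directly from the submodular inequality, with no
matroid, exchange theorem or conflict graph. The bound is the sum of two
inequalities satisfied by one maximal set.
\end{abstract}

\noindent\textbf{Keywords:} Polymatroid; Matroid Parity; Local Search; Submodular Function.

\noindent\textbf{2020 MSC:} 05B35; 68W25; 90C27.

\section{Introduction}

Let $N$ be a finite set and $k$ a positive integer. A {\em $k$-polymatroid} is
a function $f:2^N\to\mathbb{Z}_{\geq 0}$ that is non-decreasing, is
{\em submodular}, meaning that
\[
f(X)+f(Y)\geq f(X\cup Y)+f(X\cap Y)\qquad\text{for all } X,Y\subseteq N,
\]
and has $f(\emptyset)=0$ and $f(e)\leq k$ for every $e\in N$.
A set $X$ is {\em independent} if its elements have positive rank and
$f(X)=\sum_{e\in X}f(e)$. Otherwise it is {\em dependent}.
The problem of finding a largest independent set is also known as
Matroid $k$-Parity. It contains $k$-Set Packing and $k$-Matroid Intersection.

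For $k=2$ the problem is solvable in polynomial time when a linear
representation is given \cite{Lovasz80}, but not in the oracle model
\cite{JK82,Lovasz80}. Fujito \cite{Fujito93} obtained a $(2/3)$-approximation
for this case. Lee, Sviridenko, and Vondr\'ak \cite{LSV13} showed that local
search with large enough swaps achieves ratio $1-\epsilon$ for $k=2$ and
$(2/k)-\epsilon$ for $k\geq3$, matching the ratio that Hurkens and Schrijver
\cite{HS89} had proved for $k$-Set Packing. Recently Hajiaghayi and Mittal
\cite{HM26} used jump systems to determine the exact ratio for every swap size
when $k=2$. They also gave a different, randomized algorithm whose ratio is
close to $4/k$ for large $k$.

The {\em two-for-one swap heuristic} is local search with the smallest swaps.
It keeps an independent set $A$, initially empty. While some independent set of
size $|A|+1$ omits at most one element of $A$, it replaces $A$ by such a set.
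When there is none, we call $A$ {\em locally optimal}.
C\u alinescu and Calinescu \cite{CC26} proved that this heuristic has
approximation ratio exactly $2/(k+1)$. They represent $f$ by a matroid
\cite[Section 44.6b]{Schrijver03}, contract part of an optimum solution, and
apply the Greene--Magnanti theorem \cite{GM75} to obtain a bipartite conflict
graph, whose edges they count as in \cite{HS89}. The same count derives the bound
from an exchange lemma that is implicit in the work of Singer and Thiery
\cite{ST24} and has a shorter proof by Feldman and Ward
\cite[Lemma 2.2]{FW26}. That proof also rests on contraction and on the
Greene--Magnanti theorem.

Here we prove the theorem of \cite{CC26} from the definitions above, without
using any other result. We subtract a modular function from $f$ to obtain a
submodular function $g$ that equals cardinality on independent sets. We then
extend $A$ by a maximal set of elements of an optimum solution that leaves the
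value of $g$ unchanged, and read off the bound.

Three ideas come from earlier work. The split of the optimum solution into two
parts, and the final count, follow Hurkens and Schrijver \cite{HS89}. Comparing a
local maximum of a submodular function with its intersection and its union
with an optimum solution is the method of Feige, Mirrokni, and Vondr\'ak
\cite{FMV11} for unconstrained maximization. Finally, when all elements have
rank $2$ our function is $f(X)-|X|$, which is familiar as a lower bound on the
size of a matching from the Gallai identity for $2$-polymatroids
\cite[Chapter 11]{LP86}. Our contribution is the observation that local
optimality of $A$ yields a local maximum of $g$, and that this local maximum can
replace the conflict graph.

\section{Preliminaries}

Elements of rank $0$ lie in no independent set, so we delete them.
We write $X+e$ for $X\cup\{e\}$ and $X-e$ for $X\setminus\{e\}$. Define
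\[
g(X)=f(X)-\sum_{e\in X}\bigl(f(e)-1\bigr).
\]
This function is integer-valued and submodular, and $X$ is independent if and
only if $g(X)=|X|$. For $e\notin X$ we have
$0\leq f(X+e)-f(X)\leq f(e)\leq k$, and so
\begin{equation}\label{e_step}
1-k\;\leq\; g(X+e)-g(X)\;\leq\;1.
\end{equation}
In particular, $|X|-g(X)$ is non-decreasing, and it vanishes at $\emptyset$.
Hence subsets of independent sets are independent, and $g(X)\leq|X|-1$ for every
dependent set $X$.

We use submodularity in two standard forms \cite{NWF78}:
\begin{align}
g(Y)&\leq g(X)+\sum_{e\in Y\setminus X}\bigl(g(X+e)-g(X)\bigr)
   &&\text{if } Y\supseteq X,\label{e_up}\\
g(Y)&\leq g(X)+\sum_{e\in X\setminus Y}\bigl(g(X-e)-g(X)\bigr)
   &&\text{if } Y\subseteq X.\label{e_down}
\end{align}
To check them, pass from $X$ to $Y$ one element at a time. By submodularity,
adding $e$ to a superset of $X$ changes $g$ by at most $g(X+e)-g(X)$, and
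deleting $e$ from a subset of $X$ changes $g$ by at most $g(X-e)-g(X)$.

\section{The analysis of the heuristic}

\begin{theorem}[\cite{CC26}]\label{t_main}
In a $k$-polymatroid, let $A$ be a locally optimal independent set and let $B$
be any independent set. Then $2|B|\leq(k+1)|A|$.
\end{theorem}

\begin{proof}
We first show that
\begin{equation}\label{e_local}
g(Z)\leq|A|\quad\text{for every set $Z$ that omits at most one element of $A$.}
\end{equation}
Extend $A\cap Z$ to a maximal independent subset $I$ of $Z$. Then $|I|\leq|A|$,
since otherwise a subset of $I$ of size $|A|+1$ containing $A\cap Z$ would
contradict local optimality. For each $e\in Z\setminus I$ the set $I+e$ is
dependent, so $g(I+e)\leq|I|=g(I)$. Now \eqref{e_up} gives
$g(Z)\leq g(I)\leq|A|$.

Let $X$ be an inclusion-wise maximal set such that
\[
A\subseteq X\subseteq A\cup B\qquad\text{and}\qquad g(X)=|A|.
\]
It exists because $A$ satisfies both conditions.

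For $e\in X\setminus B$ we have $g(X-e)\leq g(X)$ by \eqref{e_local}.
As $B\cap X$ is independent, \eqref{e_down} gives
\begin{equation}\label{e_in}
|B\cap X|=g(B\cap X)\leq g(X)=|A|.
\end{equation}

For $e\in B\setminus X$ we have $g(X+e)\leq g(X)-1$ by \eqref{e_local}, the
maximality of $X$, and integrality. As $X\cup B=A\cup B$, \eqref{e_up} gives
$g(A\cup B)\leq|A|-|B\setminus X|$. On the other hand, adding the elements of
$A\setminus B$ to $B$ and using \eqref{e_step} gives
$g(A\cup B)\geq|B|-(k-1)|A|$. Therefore
\begin{equation}\label{e_out}
|B|+|B\setminus X|\leq k|A|.
\end{equation}
The sum of \eqref{e_in} and \eqref{e_out} is $2|B|\leq(k+1)|A|$.
\end{proof}

{\bf Note.} In the proofs of \cite{HS89,CC26}, the inequalities corresponding to
\eqref{e_in} and \eqref{e_out} count vertices and edges of the conflict graph.
Our set $B\cap X$ takes the place of the elements of $B$ that have degree one in
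that graph. The argument above needs no separate treatment of $A\cap B$, of
$A=\emptyset$, or of elements of rank less than $k$.

{\bf Tightness.}
For completeness we verify that the ratio $2/(k+1)$ is attained for every
$k\geq1$. The instance is the set packing example of \cite{CC26}, which is based
on \cite{HS89}, rewritten as a graph. Take the complete bipartite graph with parts
$A=\{a_1,a_2\}$ and $B=\{b_1,\ldots,b_{k+1}\}$, and delete the edges $a_1b_1$
and $a_2b_2$. Let $N=A\cup B$, and let $f(X)$ be the number of edges with an end
in $X$. This is a coverage function and every degree is between $1$ and $k$,
so $f$ is a $k$-polymatroid. Its independent sets are the stable sets of the
graph.

A stable set containing $a_1$ lies within $\{a_1,a_2,b_1\}$, and it has at most
two elements because $a_2b_1$ is an edge. The same bound holds for $a_2$ by
symmetry. So $A$ is locally optimal, and the heuristic can reach it by two
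additions. Its size is $2$, while $B$ is independent and has size $k+1$.

\paragraph{Method Limitations}
We make no claim about larger swaps. The proof also concerns cardinality only:
it does not produce the explicit exchanges that the algorithms of
\cite{ST24,FW26} use for weighted and submodular objectives.

\begin{thebibliography}{99}

\bibitem{CC26}
G.~C\u alinescu and A.~Calinescu.
Analysis of the two-for-one swap heuristic for approximating the maximum
independent set in a $k$-polymatroid.
{\em Operations Research Letters}. Corrected version: arXiv:2610.08961, 2026.

\bibitem{FMV11}
U.~Feige, V.~S. Mirrokni, and J.~Vondr\'ak.
Maximizing non-monotone submodular functions.
{\em SIAM Journal on Computing}, 40:1133--1153, 2011.

\bibitem{FW26}
M.~Feldman and J.~Ward.
Submodular maximization over a matroid $k$-intersection: multiplicative
improvement over greedy.
In {\em Proc. ICALP}, 2026. arXiv:2602.08473.

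\bibitem{Fujito93}
T.~Fujito.
A $2/3$-approximation of the matroid matching problem.
In {\em Proc. ISAAC}, LNCS 762, 1993.

\bibitem{GM75}
C.~Greene and T.~L. Magnanti.
Some abstract pivot algorithms.
{\em SIAM Journal on Applied Mathematics}, 29:530--539, 1975.

\bibitem{HM26}
M.~Hajiaghayi and D.~Mittal.
Settling the approximability of $k$-set packing, $k$-dimensional matching, and
$k$-matroid intersection.
arXiv:2612.07662, 2026.

\bibitem{HS89}
C.~A.~J. Hurkens and A.~Schrijver.
On the size of systems of sets every $t$ of which have an SDR, with an
application to the worst-case ratio of heuristics for packing problems.
{\em SIAM Journal on Discrete Mathematics}, 2:68--72, 1989.

\bibitem{JK82}
P.~M. Jensen and B.~Korte.
Complexity of matroid property algorithms.
{\em SIAM Journal on Computing}, 11:184--190, 1982.

\bibitem{LSV13}
J.~Lee, M.~Sviridenko, and J.~Vondr\'ak.
Matroid matching: the power of local search.
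{\em SIAM Journal on Computing}, 42:357--379, 2013.

\bibitem{Lovasz80}
L.~Lov\'asz.
Matroid matching and some applications.
{\em Journal of Combinatorial Theory, Series B}, 28:208--236, 1980.

\bibitem{LP86}
L.~Lov\'asz and M.~D. Plummer.
{\em Matching Theory}. North-Holland, 1986.

\bibitem{NWF78}
G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher.
An analysis of approximations for maximizing submodular set functions---I.
{\em Mathematical Programming}, 14:265--294, 1978.

\bibitem{Schrijver03}
A.~Schrijver.
{\em Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem{ST24}
N.~Singer and T.~Thiery.
Better approximation for weighted $k$-matroid intersection.
arXiv:2411.19366, 2024.

\end{thebibliography}

\end{document}
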